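# Jamming Defense Against a Resource-Replenishing Adversary Whose Spending Is Hidden

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study channel hopping against a resource-replenishing jammer when the user sees only a signal of each attack, such as whether its own packet collided. If the jammer's income exceeds the average cost of its equilibrium attack, the user can profit only from occasional depletion, and this profit is exponentially small in the battery size. We determine the exact exponent by a single-letter formula that holds for every finite signal structure. When depletion is possible, the i.i.d. jammer ceases to be the worst adversary unless the signal reveals the cost of every attack. With collision feedback on $n$ equally valuable channels, near the break-even replenishment rate, concealment is worth as much as a battery $(\sqrt{n-1}+\sqrt{n-2})^2$ times larger. With noisy feedback there is a second critical rate, beyond which a finite battery is as good as unlimited power.**

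## I. Introduction

This paper concerns a user who hops among channels to evade a jammer with a rechargeable battery. Wang, Sheng, Abernethy and Liu [1] characterized the minimax strategies for this problem, extending the budgeted game of Abernethy and Warmuth [2]. Their user observes every attack, so it always knows the jammer's resource level, and its strategy is a function of that level. A radio, however, usually learns only whether its own transmission succeeded. We ask how much the user can still gain from the jammer's resource constraint, and how a jammer should exploit being only partly observed.

Dynamic games with power-constrained jammers have been analyzed in several other models, see e.g., [3], [4]. Opponents with limited stocks also appear in games with finite resources [5], and in adversarial card guessing, for which Spiro [6] proposed a version with yes/no feedback. A hidden resource level makes our problem a one-sided partially observable stochastic game. Numerical algorithms exist for the discounted form of such games [7], and a patrolling game with a hidden battery is studied in [8]. These works do not give the asymptotic dependence of the value on the battery size.

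The work closest to ours in technique is that of Li, Khisti and Mahajan [9], who use a battery to minimize the information leaked by a smart meter. Their policy makes the new battery level independent of the visible action, and we use this idea in one step of our construction. Producing i.i.d. channel outputs with feedback is studied in [10], where the scarce resource is randomness. Our jammer must keep its next attack unpredictable while controlling the rare fluctuations of its spending. We obtain two kinds of results:

- We find the exact exponent of the user's gain for every signal structure, and for a class of loss matrices that includes the diagonal ones of [1]. Both players' strategies are constructed.
- We characterize when partial observation attains the exponent of full observation, and we identify the replenishment rate above which the user gains nothing against a large enough battery.

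To our knowledge this exponent has not been determined before under partial observation. Section II gives the model and Section III the results. Section IV treats a jammer with low income and lists open problems, and Section V concludes.

## II. Problem Formulation and Preliminaries

The user's actions are the channels $[n]=\{1,\dots,n\}$. The jammer also has the null action $0$. Losses are given by $M=[\mathbf 0\ \ \hat M]$ with $\hat M\in\mathbb R_+^{n\times n}$. Attacking channel $j$ costs $d_j>0$, and $d_0=0$. The replenishment rate is $\gamma>0$, and $x_j:=d_j-\gamma$ is the net cost. The battery has capacity $K\le\infty$, where $K=\infty$ gives the linear model of [1, Sec. III-C]. A kernel $Q(z\mid i,j)$ on a finite set describes the signals.

**Initialization:** The jammer holds a commonly known amount $s_1=s\le K$.

**For** $t=1,\dots,T$**:**

1) Simultaneously, the user selects $i_t$ and the jammer selects $j_t$ with $x_{j_t}\le s_t$. The user loses $M_{i_tj_t}$.
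2) A signal $z_t\sim Q(\cdot\mid i_t,j_t)$ is drawn. Both players observe $y_t=(i_t,z_t)$, and the user observes nothing else.
3) The resource becomes $s_{t+1}=\min\{K,\,s_t-x_{j_t}\}$.

The setting of [1] is $z_t=j_t$. *Collision feedback* is $z_t=\mathbf 1(i_t=j_t)$. Both players have perfect recall and may randomize privately. By Kuhn's theorem [11], every user strategy is equivalent to a behavior strategy, which draws $i_t$ from a distribution $w_t(y_1,\dots,y_{t-1})$. The minimax loss is

$$V_T(s,K):=\inf_{\text{user}}\ \sup_{\text{jammer}}\ \mathbb E\sum_{t=1}^T M_{i_tj_t}.$$

*Assumption 1:* $\hat M$ is invertible, and the vectors $\hat M^{-1}\mathbf 1$ and $\hat M^{-\top}\mathbf 1$ are strictly positive.

The unconstrained stage game then has value $v=1/(\mathbf 1^\top\hat M^{-1}\mathbf 1)$, with optimal strategies $w^*=v\hat M^{-\top}\mathbf 1$ and $q=v\hat M^{-1}\mathbf 1$. For $\hat M=\mathrm{diag}(c_1,\dots,c_n)$ we have $w_i^*=q_i=v/c_i$. We write $r\cdot f$ for the mean of a function $f$ under a distribution $r$. Put $\bar d=q\cdot d$, $d_{\max}=\max_jd_j$ and $\bar x=\max_{j\in[n]}|x_j|$.

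*Assumption 2 (until Section IV):* $\gamma>\bar d$, that is, $q\cdot x<0$.

Call $\sigma_t:=v-M_{i_tj_t}$ the user's *saving* in round $t$. We study the total saving against an initial budget and the saving per round against a finite battery:

$$G(s):=\lim_{T\to\infty}\big(vT-V_T(s,\infty)\big),\qquad g(K):=\liminf_{T\to\infty}\frac{vT-V_T(K,K)}{T}.$$

Playing $w^*$ never loses more than $v$ in expectation. Hence $vT-V_T$ is nonnegative and nondecreasing in $T$, and the first limit exists.

For $j\in[n]$ let $P_j(i,z)=w_i^*Q(z\mid i,j)$. Let $\pi^0(j,y)=q_jP_j(y)$, let $p$ be its $y$-marginal, and let $\mathcal Y=\operatorname{supp}p$. Let $\Pi$ be the set of distributions on $\operatorname{supp}\pi^0$, and write $\pi_J,\pi_Y$ for the marginals of $\pi\in\Pi$. With $D(\cdot\|\cdot)$ denoting relative entropy, set $D(r):=D(r\|p)$ and

$$\Gamma(\pi):=\sum_{j,y}\pi(j,y)\log\frac{\pi(j,y)}{\pi_J(j)P_j(y)}=D(\pi\|\pi^0)-D(\pi_J\|q).\tag{1}$$

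The function $\Gamma$ is continuous on $\Pi$, and it is convex by the joint convexity of relative entropy. For a distribution $r$ on $\mathcal Y$, define

$$\phi(r):=\min\{\pi_J\cdot d:\ \pi\in\Pi,\ \pi_Y=r,\ \Gamma(\pi)\le D(r)\}.\tag{2}$$

Informally, $\phi(r)$ is the lowest spending rate that explains observations with frequencies $r$ at least as well as $p$ does. Finally, with $\inf\emptyset=\infty$, let

$$\theta^*:=\inf_{r:\ \phi(r)>\gamma}\ \frac{D(r)}{\phi(r)-\gamma},\qquad\gamma^*:=\sup_r\phi(r).\tag{3}$$

*Lemma 1:* Let $\hat d(y)=\sum_j\pi^0(j\mid y)d_j$. Then $\phi(r)\le r\cdot\hat d$ and $\theta^*>0$. Moreover, for $0<\theta<\theta^*$,

$$\sup_r\,[\theta(\phi(r)-\gamma)-D(r)]<0.$$

*Proof:* By (1), the distribution $r(y)\pi^0(j\mid y)$ is feasible in (2), which gives the first claim. Since $p\cdot\hat d=\bar d<\gamma$, there is $\eta>0$ such that $D(r)\le\eta$ implies $\phi(r)-\gamma\le-\eta$. Thus $\theta^*\ge\eta/d_{\max}$. The bracket is at most $-\theta\eta$ when $D(r)\le\eta$, and at most $-(1-\theta/\theta^*)\eta$ otherwise. ∎

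We use the following facts about types, i.e., empirical distributions of words of length $k$ [12, Ch. 2]. An alphabet of size $a$ has at most $(k+1)^a$ types. At most $e^{kH(r)}$ words have type $r$, and they have total probability at most $e^{-kD(r)}$ under $p^{\otimes k}$. If a joint type $\pi$ has as its $y$-marginal the type of a given word in $\mathcal Y^k$, then at least $(k+1)^{-n|\mathcal Y|}e^{kH_\pi(J\mid Y)}$ words in $[n]^k$ have joint type $\pi$ with that word.

## III. Optimality Results

Our main result is the following, with the convention $-\log0=\infty$.

*Theorem 1:* For every signal kernel $Q$:

1) The user's optimal saving has exponent $\theta^*$:
$$\lim_{s\to\infty}\frac{-\log G(s)}{s}=\lim_{K\to\infty}\frac{-\log g(K)}{K}=\theta^*.$$
2) If $\gamma<\gamma^*$, then $G(s)$ and $g(K)$ are always positive. If $\gamma>\gamma^*$, there is $s_0$ such that $V_T(s,K)=vT$ for all $T$, all $s\ge s_0$ and all $K\ge2s_0$.

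The theorem follows by combining Theorems 2 and 3 below, which treat the user and the jammer in turn. We then compare $\theta^*$ with its value under full observation.

### A. The user's strategy

The user does not need a posterior on the battery. It suffices to keep one statistic, a multiplicative form of Page's cumulative sum [13]. Its update factors come from the dual of (2).

*Lemma 2:* If $\theta>\theta^*$, there are $\alpha>1$ and $h:\mathcal Y\to(0,\infty)$ such that, with $\beta=(\alpha-1)\theta$,

$$p\cdot h>1\qquad\text{and}\qquad P_j\cdot h^\alpha<e^{\beta x_j}\quad\text{for all }j\in[n].\tag{4}$$

*Proof:* Choose $r$ and $a_0$ with $D(r)/\theta<a_0<\phi(r)-\gamma$. By (2), the point $(r,a_0,D(r))$ lies outside the closed convex set

$$\{(\pi_Y,a,a'):\ \pi\in\Pi,\ a\ge\pi_J\cdot x,\ a'\ge\Gamma(\pi)\}.$$

Strict separation gives $f:\mathcal Y\to\mathbb R$ and $\beta,\kappa\ge0$ with

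$$\min_{\pi\in\Pi}\,[\beta\,\pi_J\cdot x+\kappa\Gamma(\pi)-\pi_Y\cdot f]>\beta a_0+\kappa D(r)-r\cdot f.$$

By compactness, we may increase $\beta$ and $\kappa$ slightly to make both positive. Rescale so that $\kappa=1$, and add a constant to $f$ so that the right side is zero. Taking $\pi_J=\delta_j$ and $\pi_Y\propto P_je^f$ yields $\log(P_j\cdot e^f)<\beta x_j$.

Set $\alpha=1+\beta/\theta$ and $h=e^{f/\alpha}$. By Jensen's inequality,

$$\log(p\cdot h)\ge\frac{r\cdot f}{\alpha}-D(r)=\frac\beta\alpha\Big(a_0-\frac{D(r)}\theta\Big)>0.\qquad∎$$

*Theorem 2:* If $\theta>\theta^*$, there is $c'>0$ such that $G(s)\ge c'e^{-\theta s}$ and $g(K)\ge c'e^{-\theta K}$ for all $s$ and $K$.

*Proof:* Take $\alpha,\beta,h$ from Lemma 2 and put $h=1$ outside $\mathcal Y$. Define

$$\bar h=\max h>1,\qquad\psi_j=P_j\cdot h-p\cdot h,\qquad\lambda(s)=(2\alpha\bar h)^{-1/(\alpha-1)}e^{-\theta s},$$

with $\lambda(\infty)=0$. Since $q\cdot\psi=0$, the entries of $\hat M^{-\top}\psi$ sum to zero.

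Fix a small $\epsilon>0$, independent of $s$ and $K$. Let $\zeta_t$ be independent Bernoulli variables with mean $1-\epsilon$. Starting from $\ell_1=\lambda(s)$, the user plays

$$w_t=w^*+\epsilon\ell_t\hat M^{-\top}\psi,$$

which is a distribution for small $\epsilon$. It then computes $\ell'=\zeta_t\ell_th(y_t)$ and lets $\ell_{t+1}$ be the point of $[\lambda(K),1]$ nearest to $\ell'$.

Consider the potential

$$\Psi(\ell,s)=\epsilon\big[\ell-2\bar h\log(1+\ell^\alpha e^{\beta s})\big].$$

Let $c=(p\cdot h-1)/2$. We claim that, given the entire past and $j_t=j$,

$$\mathbb E\big[\sigma_t+\Psi(\ell',s_t-x_j)\big]\ge\Psi(\ell_t,s_t)+c\epsilon\ell_t.\tag{5}$$

For $j\in[n]$, the law of $y_t$ is $P_j(y)(1+O(\epsilon))$. Therefore

$$\mathbb E\sigma_t=-\epsilon\ell_t\psi_j,\qquad\mathbb E\ell'-\ell_t=\ell_t\big(\psi_j+2c+O(\epsilon)\big).$$

The strict inequalities in (4) give $\mathbb E[(\ell')^\alpha]e^{-\beta x_j}\le\ell_t^\alpha$ for small $\epsilon$. By concavity the logarithm in $\Psi$ does not increase in expectation, and (5) follows. For $j=0$ we have $\sigma_t=v$, while $\Psi$ falls by at most $\epsilon[1+2\bar h(\alpha\log\bar h+\beta\gamma)]$. Thus (5) again holds for small $\epsilon$.

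The function $\Psi$ is nonincreasing in $s$. For $0\le s\le K$, differentiation shows that it is nonincreasing in $\ell$ on $[1,\bar h]$ and nondecreasing on $[0,\lambda(K)]$. Hence $\Psi(\ell_{t+1},s_{t+1})\ge\Psi(\ell',s_t-x_{j_t})$.

Also $\Psi(\ell,s)\le\epsilon\ell$ and $\Psi(\lambda(s),s)\ge\epsilon(1-1/\alpha)\lambda(s)$. Summing (5) gives, against every jammer,

$$\mathbb E\sum_{t=1}^T\sigma_t\ge\epsilon(1-1/\alpha)\lambda(s)+c\epsilon T\lambda(K)-\epsilon\,\mathbb E\ell_{T+1}.$$

We always have $\ell_{T+1}\le1$. When $K=\infty$, the value $0$ is absorbing, so $\mathbb E\ell_{T+1}\le(1-\epsilon)^T$. Letting $T\to\infty$ proves both bounds. ∎

### B. The jammer's strategy

The next lemma is the central step. The jammer can prescribe the law of each attack given the user's information, and still guarantee a bound on its spending expressed through the cheapest explanation (2).

*Lemma 3:* There is $\mu>0$ with the following property. For every $\epsilon>0$ there is $\delta>0$ such that the statement below holds for all large $k$, all $m$ large enough given $k$, and $N=mk$.

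Fix a behavior strategy of the user, and distributions $u_t=u_t(y_1,\dots,y_{t-1})$ on $[n]$ with $|u_t(j)/q_j-1|\le\delta$. Disregarding the resource constraint, the jammer can play a *block* of $N$ rounds so that:

a) given $y_1,\dots,y_{t-1}$, the attack $j_t$ has law $u_t$;

b) with probability one, $X:=\sum_{t=1}^Nx_{j_t}$ is at most

$$B:=\epsilon N+k\max_{0\le l\le m}\Big\{\sum_{a=1}^l(\phi(r_a)-\gamma)-\mu(m-l)\Big\},\tag{6}$$

where $r_a$ is the type of the $a$-th segment of $k$ observations.

The proof is in the appendix. With small probability the jammer acts as a scout, trying random words and continuing only when they turn out to be cheap. The constraint in (2) keeps the posterior probability of such scouts from decaying too quickly. The scouts then sustain a hidden reserve that bounds the spending in all other cases.

*Theorem 3:*

1) If $0<\theta<\theta^*$, there is $C$ such that $vT-V_T(s,K)\le C(e^{-\theta s}+Te^{-\theta K})$ for all $T$, all $s$ and all large $K\le\infty$.
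2) If $\gamma>\gamma^*$, there is $s_0$ such that $V_T(s,K)=vT$ whenever $s\ge s_0$ and $K\ge2s_0$.

*Proof:* A block started at a level $s\ge N\bar x$ is feasible, and it ends at a level

$$s'\ge\min\{s-X,\ K-N\bar x\}.\tag{7}$$

For part 2, take $\epsilon=\min\{\mu,\gamma-\gamma^*\}$, $u_t=q$ and $s_0=N\bar x$. Then $B\le0$, so by (7) the jammer can repeat blocks forever. The expected loss is $v$ in every round.

For part 1, Lemma 1 gives $\kappa\in(0,\theta\mu]$ with $\theta(\phi(r)-\gamma)-D(r)\le-\kappa$ for all $r$. Take $\epsilon=\kappa/(4\theta)$. If the observations were i.i.d. with law $p$, then for large $k$ we would have

$$\mathbb E_p\,e^{\theta k(\phi(r_a)-\gamma)}\le(k+1)^{|\mathcal Y|}e^{-\kappa k}\le e^{-\kappa k/2}.$$

Bounding the exponential of the maximum in (6) by a sum gives $\mathbb E_p\,e^{\theta B}\le(m+1)e^{-\kappa N/4}\le1/2$ for large $m$. Fix such $k$ and $m$.

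Now fix a behavior strategy of the user and condition on the play preceding a block. Put $\xi_t=\hat M^\top(w_t-w^*)$, so that $q\cdot\xi_t=0$. Apply Lemma 3 with

$$u_t(j)=q_j(1+\delta'\xi_t(j)),$$

where $\delta'>0$ is small enough to work for every $w_t$. By (a), the expected saving in the block is $-A$, where

$$A=\delta'\,\mathbb E\sum_{t=1}^Nq\cdot\xi_t^2.$$

Since $\hat M$ is invertible, the conditional law of $y_t$ is within $O(\|\xi_t\|)$ of $p$. Coupling round by round shows that the law of $(y_1,\dots,y_N)$ is within $O(\sqrt A)$ of $p^{\otimes N}$ in total variation. As $B$ is bounded, there is a constant $C_1$, independent of the user's strategy, with

$$\mathbb E\,e^{\theta X}\le\tfrac12+C_1\sqrt A\le1+C_1^2A.\tag{8}$$

Choose $b\in(0,\theta]$ with $q\cdot e^{bx}\le1$. Let $U_0(s)=C_0e^{-bs}$, where $C_0e^{-b\bar x}(1-e^{-b\gamma})=v$. Choose $s_0\ge N\bar x$ with $C_1^2U_0(s_0)\le1$, and set

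$$U_1(s)=U_0(s_0)e^{-\theta(s-s_0)},\qquad U=\min\{U_0,U_1\}.$$

Thus $U=U_0$ below $s_0$ and $U=U_1$ above it. Let $K\ge s_0+\gamma$. The jammer plays in phases, according to its current level $s$.

- If $s<\bar x$, it takes the null action once. The saving is $v\le U_0(s)-U_0(s+\gamma)$.
- If $\bar x\le s<s_0$, it plays $q$ once. The expected saving is zero, and $\mathbb EU_0(s')\le U_0(s)$.
- If $s\ge s_0$, it plays a block. The expected saving is $-A$. By (7) and (8), $\mathbb EU_1(s')\le U_1(s)+A+U_1(K-N\bar x)$.

In every phase, the expected saving plus $\mathbb EU(s')$ is at most $U(s)+U_1(K-N\bar x)$. A final block cut short by the horizon has nonpositive expected saving. There are at most $T$ phases, so the total expected saving is at most $U_1(s_1)+TU_1(K-N\bar x)$. ∎

### C. Comparison with full observation, and asymptotics

Let $\bar d<\gamma<d_{\max}$, and let $\theta_0$ be the positive root of $q\cdot e^{\theta x}=1$. This is the Cramér–Lundberg exponent of the random walk in [1].

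*Corollary 1:* We have $\theta^*\ge\theta_0$. Equality holds if and only if, under $\pi^0$, the observation $y$ determines the cost $d_j$.

*Proof:* The Gibbs variational formula gives

$$\max_r\,[\theta\,r\cdot(\hat d-\gamma)-D(r)]=\log\big(p\cdot e^{\theta(\hat d-\gamma)}\big)=:\Lambda(\theta).$$

By Lemma 1, $\Lambda(\theta)\le0$ implies $\theta\le\theta^*$. If $y$ does not determine the cost, strict convexity gives $\Lambda(\theta_0)<0$, and so $\theta^*>\theta_0$. Otherwise $\phi(r)=r\cdot\hat d$, so $\theta\le\theta^*$ is equivalent to $\Lambda(\theta)\le0$ for $\theta>0$. In that case $\Lambda(\theta)=\log(q\cdot e^{\theta x})$, whence $\theta^*=\theta_0$. ∎

The jammer of [1] plays $q$ independently whenever all attacks are feasible, and idles otherwise. By the two-sided Lundberg bound for bounded steps [14], it eventually idles with probability of order $e^{-\theta_0s}$. Even the constant strategy $w^*$ therefore saves this order against it. Whenever $\theta^*>\theta_0$, that jammer is strictly suboptimal for large $s$ and $T$.

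The ratio $\theta^*/\theta_0$ is the factor by which concealment effectively enlarges the battery. For symmetric signals it has a simple limit. Let $E_J$ and $E_Y$ denote conditional expectation given $j$ and given $y$ in $L^2(\pi^0)$.

*Corollary 2:* Suppose that the costs are not all equal, and that for some $\chi\in(0,1)$ we have $E_JE_Yf=\chi f$ for every mean-zero function $f$ of $j$. Then

$$\lim_{\gamma\downarrow\bar d}\ \frac{\theta^*}{\theta_0}=\frac{(1+\sqrt{1-\chi})^2}{\chi}.$$

*Proof:* Put $a=d-\bar d$, $\omega=\sqrt{1-\chi}$ and $\tau=\|a\|\sqrt\chi/(1+\omega)$. Let

$$R(t)=\sup\{\phi(r)-\bar d:\ D(r)\le t^2/2\}.$$

Then $\theta^*$ is the infimum of $t^2/[2(R(t)-\gamma+\bar d)]$ over those $t$ for which the denominator is positive. We show that $R(t)\sim\tau t$ as $t\to0$. Since $R$ is bounded, this gives $\theta^*\sim2(\gamma-\bar d)/\tau^2$. A Taylor expansion gives $\theta_0\sim2(\gamma-\bar d)/\|a\|^2$, and the result follows.

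If $\pi=\pi^0(1+tF)$ with $F=O(1)$, then $\pi_J\cdot d-\bar d=t\langle a,F\rangle$, and

$$D(\pi_Y)=\tfrac{t^2}2\|E_YF\|^2+O(t^3),\qquad\Gamma(\pi)=\tfrac{t^2}2\|F-E_JF\|^2+O(t^3).\tag{9}$$

For the lower bound on $R$, let $\hat a=E_Ya/\chi$. Then $E_J\hat a=a$, $\|\hat a\|=\|a\|/\sqrt\chi$ and $\|\hat a-a\|=\omega\|\hat a\|$. Fix $0<c<1$ and take $r=p(1+ct\,\hat a/\|\hat a\|)$, so that $D(r)\le t^2/2$ for small $t$.

By Pinsker's inequality, any $\pi$ feasible in (2) is within $O(t)$ of $\pi_J(j)P_j(y)$. The map $u\mapsto\sum_ju_jP_j$ is injective because $\chi>0$. Hence $\pi_J-q=O(t)$, and $F=O(1)$. Now (9) gives $\|F-E_JF\|\le c+O(t)$, so

$$\langle a,F\rangle=\langle\hat a,E_YF\rangle-\langle\hat a-a,\,F-E_JF\rangle\ge c(1-\omega)\|\hat a\|-O(t)=c\tau-O(t).$$

Letting $c\uparrow1$ gives $\liminf R(t)/t\ge\tau$.

For the upper bound, write $r=p(1+t\rho)$ with $\|\rho\|\le1+O(t)$. Put $f=E_J\rho$, so that $\|f\|\le\sqrt\chi\|\rho\|$. If $\|a\|\|f\|\le\tau$, Lemma 1 gives $\phi(r)-\bar d\le\tau t$.

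Otherwise, take $F=\rho-c(f-E_Yf)$ for a fixed $0<c<1/(\omega+\omega^2)$. Then $E_YF=\rho$ and $E_JF=(1-c\omega^2)f$. By (9),

$$\Gamma(\pi)-D(r)=\tfrac{t^2}2\|f\|^2\big[c^2\omega^2-(1-c\omega^2)^2\big]+O(t^3),$$

which is negative for small $t$, uniformly in such $r$. Hence $\phi(r)-\bar d\le t(1-c\omega^2)\|a\|\sqrt\chi+O(t^2)$. Letting $c\uparrow1/(\omega+\omega^2)$ gives $\limsup R(t)/t\le\tau$. ∎

**Example.** Let $\hat M=I$ and $n\ge3$, with costs not all equal.

Under collision feedback, a mean-zero $f$ has $E_Yf=f_i$ after a collision on channel $i$, and $E_Yf=-f_i/(n-1)$ after a success there. Thus $\chi=1/(n-1)$, and the limiting factor is

$$\big(\sqrt{n-1}+\sqrt{n-2}\big)^2,$$

whatever the costs are. This is about $5.8$ for three channels and $58$ for sixteen. Taking $r$ concentrated on a collision in the most expensive channel shows that $\gamma^*=d_{\max}$.

Now flip the collision bit with any fixed probability in $(0,1/2)$. Permutation symmetry gives the hypothesis of Corollary 2, so $\gamma^*>\bar d$. Every observation is consistent with every attack, so $\gamma^*\le\max_y\hat d(y)<d_{\max}$. For $\gamma^*<\gamma<d_{\max}$, the jammer cannot afford to stay on its most expensive channel, yet a finite battery lets it inflict exactly the unconstrained loss $vT$.

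## IV. Extension and Open Problems

### A. A jammer with low income

When $\gamma<\bar d$, the user's long-run gain comes from energy that overflows the battery. Suppose that $\hat M$ is diagonal and that idle rounds are recognizable, meaning that the null action produces only observations outside $\mathcal Y$. Replace $w^*$ by $w_i^\circ=q_id_i/\bar d$ in the definitions of Section II. Let $\phi^+(r)$ be given by (2) with a maximum in place of the minimum.

*Theorem 4:* Under these conditions,

$$\lim_{K\to\infty}-\frac1K\log\Big(\frac{v\gamma}{\bar d}-\limsup_{T\to\infty}\frac{V_T(K,K)}T\Big)=\inf_{r:\ \phi^+(r)<\gamma}\ \frac{D(r)}{\gamma-\phi^+(r)}.$$

*Proof:* Lemmas 1–3 require of the net costs only that their mean under $q$ be negative. They therefore apply to $x'=-x$, with $\gamma-\phi^+$ in place of $\phi-\gamma$.

Let $e_t=K-s_t$ be the empty part of the battery, and let $o_t=(x'_{j_t}-e_t)^+$ be the overflow. Then $e_{t+1}=e_t-x'_{j_t}+o_t$. Redefine the saving as

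$$\sigma_t=(v/\bar d)(d_{j_t}+o_t)-M_{i_tj_t}.$$

Its sum is $v\gamma T/\bar d$ minus the total loss, up to $O(K)$. The strategy $w^\circ$ loses $vd_j/\bar d$ against each action $j$, including $0$. We can thus repeat the proofs of Theorems 2 and 3 with $(e_t,x',w^\circ)$ in place of $(s_t,x,w^*)$, making the following changes.

The user sets $h=e^{\beta\gamma/\alpha}$ outside $\mathcal Y$. Before overflow is counted, a null action does not increase $\ell^\alpha\exp(\beta e)$, and it multiplies the mean of $\ell$ by $(1-\epsilon)e^{\beta\gamma/\alpha}>1$. So (5) holds for all actions with a possibly smaller $c$, without using the term $(v/\bar d)o_t$. For small $\epsilon$, that term covers the decrease of $\Psi$ due to overflow, which is at most $2\epsilon\bar h\beta o_t$.

The jammer takes $C_0=v/(b\bar d)$. It idles if $s_t<N\bar x$. Otherwise it plays $q$ once if $e_t<s_0$, and a block if $e_t\ge s_0$. For large $K$, idling saves the user nothing and ends with $U\le U_1(K-N\bar x-\gamma)$. A round of $q$ satisfies

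$$(v/\bar d)o_t+U_0(e_{t+1})\le U_0(e_t-x'_{j_t}).$$

A block is feasible and has no overflow. Summing over phases as before completes the proof. ∎

### B. Open problems

We have not determined the subexponential factors in Theorem 1, or the behavior at $\gamma=\bar d$. For $\gamma<\bar d$, the case in which an idle round can be mistaken for a missed attack is also open. Finally, Lemma 3 relies on the jammer seeing the user's past observations. Under collision feedback this follows from seeing the user's past channels, as in [1]. Theorem 2 remains valid for a jammer without that information, but it need not be sharp.

## V. Concluding Remark

We determined the exponential order of what a partially informed user can gain from a jammer's resource constraint. The user attains it with a single running statistic. The jammer attains it by correlating its attacks in a way that the observations do not expose. Under full observation the exponent reduces to that of the i.i.d. jammer's random walk.

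## Appendix

*Proof of Lemma 3:* Since $q\cdot x<0$, there are $b,\mu>0$ and $\delta_0\in(0,1)$ such that

$$\sum_ju_je^{b(x_j+\mu)}\le1\tag{10}$$

for every distribution $u$ with $\max_j|u_j/q_j-1|\le\delta_0$. Given $\epsilon$, fix $\eta>0$ with $\eta(1+2/b)\le\epsilon/2$. Then fix $\delta\in(0,\delta_0/2]$ with $(1-\delta)/(1+\delta)\ge e^{-\eta}$.

**Step 1: cheap words.** Let $\nu$ be the law on $[n]^k$ obtained by drawing a type uniformly, and then a word of that type uniformly. For $\mathbf y\in\mathcal Y^k$ of type $r$, call $\mathbf j\in[n]^k$ *cheap* if $\sum_tx_{j_t}\le k(\phi(r)-\gamma+\eta)$. We claim that, for large $k$ and every $\mathbf y$,

$$\sum_{\mathbf j\text{ cheap}}\nu(\mathbf j)\prod_{t=1}^k\frac{P_{j_t}(y_t)}{p(y_t)}\ge e^{-\eta k}.\tag{11}$$

Round a minimizer in (2) to a joint type $\pi\in\Pi$ with $\pi_Y=r$, changing each entry by at most $1/k$. Uniform continuity gives $\Gamma(\pi)\le D(r)+o(1)$ and $\pi_J\cdot d\le\phi(r)+o(1)$, uniformly in $r$. So, for large $k$, all words having joint type $\pi$ with $\mathbf y$ are cheap.

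Each such word has $\nu(\mathbf j)\ge(k+1)^{-n}e^{-kH(\pi_J)}$. Their total contribution to (11) is therefore at least

$$(k+1)^{-n(|\mathcal Y|+1)}\exp\Big\{k\Big[H_\pi(J\mid Y)-H(\pi_J)+\sum_{j,y}\pi(j,y)\log\frac{P_j(y)}{p(y)}\Big]\Big\}.$$

The square bracket equals $D(r)-\Gamma(\pi)$, which proves (11). Selecting such words repeatedly parallels the standard argument for the speed of a branching random walk [15].

**Step 2: conditioning.** The jammer privately holds one of two roles, *scout* or *regular*. The *mass* of an event is its probability given the observations so far. The jammer can compute masses from its own strategy. We define the strategy inductively, and Step 4 enforces (a) in each round.

Given (a), observing $y_t$ multiplies the mass of any private event on which $j_t=j$ by

$$L_j=\frac{P_j(y_t)}{\sum_{j'}u_t(j')P_{j'}(y_t)}.$$

The user's distribution $w_t$ cancels, because $i_t$ is conditionally independent of the jammer's private variables. With $q_{\min}=\min_jq_j$, we have

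$$\frac{P_j(y_t)}{(1+\delta)p(y_t)}\le L_j\le\frac2{q_{\min}},\qquad\max_jL_j\ge1.\tag{12}$$

**Step 3: scouts.** Initially the jammer is a scout with a small probability $\rho_0$, chosen below independently of $m$. At the start of each segment, a scout draws a word from $\nu$, whose letters it plays in order. Before each round it is *released* with probability $\delta$.

At the end of segment $l$, scouts whose word is not cheap for that segment's observations are *dismissed*. The others are thinned by random dismissal until the remaining mass is exactly

$$\rho_l=\rho_0e^{-2\eta kl}.$$

This is possible because, by (11) and (12), their mass before thinning is at least

$$\rho_{l-1}\Big(\frac{1-\delta}{1+\delta}\Big)^ke^{-\eta k}\ge\rho_l.$$

Released and dismissed scouts become regulars for the rest of the block.

The mass of the scouts never exceeds $\rho_0(2/q_{\min})^k$. It is also always at least $\rho_m(1-\delta)^k\min\nu$. To see this, consider a word whose letters maximize $L_j$ in each elapsed round of the current segment. Hence the mass released in any round is at least

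$$e^{-bL}:=\delta\rho_m(1-\delta)^k\min\nu.$$

This defines $L=2\eta N/b+O(1)$, where the $O(1)$ term does not depend on $m$.

Let $X_t=\sum_{t'\le t}x_{j_{t'}}$ and $F_l=k\sum_{a\le l}(\phi(r_a)-\gamma+\eta)$. Define the observable ceiling

$$C_t=L+(k+1)\bar x+\mu+\max_{0\le t'\le t}\big\{F_{\lfloor t'/k\rfloor}-\mu(t-t')\big\}.$$

Then $C_{t+1}\ge C_t-\mu$. A scout that remains after round $t$ has played cheap words in all completed segments, so $X_t\le F_{\lfloor t/k\rfloor}+k\bar x$. Therefore

$$X_t+L+\bar x+\mu\le C_t.\tag{13}$$

**Step 4: regulars.** Let $\mathcal H$ be the law of $\min\{E,L\}$, where $E$ is exponential with rate $b$. A regular carries a private *reserve* $H_t$. We maintain the following invariant: given the observations and the event that the jammer is a regular,

$$H_t\sim\mathcal H\qquad\text{and}\qquad X_t+H_t\le C_t\ \text{ almost surely}.\tag{14}$$

A fresh draw from $\mathcal H$ establishes (14) at $t=0$.

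In round $t+1$, the *pool* consists of the existing regulars and the scouts just released. Let $\tau_j$ be the mass of the remaining scouts that are about to play $j$. The pool will attack with law

$$\tilde u_j=\frac{u_{t+1}(j)-\tau_j}{1-\sum_{j'}\tau_{j'}},$$

which ensures (a). Choose $\rho_0$ so small that $\tilde u$ is always a distribution to which (10) applies.

Put $\tilde H=H_t$ for existing regulars, and $\tilde H=L+\bar x+\mu$ for released scouts. By (13) and (14), $X_t+\tilde H\le C_t$ throughout the pool. Released scouts form a share at least $e^{-bL}$ of the pool. Conditionally on the pool, it follows that

$$\mathbb P(\tilde H>a)\ge e^{-ba}\qquad\text{for }0\le a<L+\bar x+\mu.$$

Let $J\sim\tilde u$ and $H'\sim\mathcal H$ be independent, and put $W=H'+x_J+\mu$. Then $W\le L+\bar x+\mu$. Moreover, by (10),

$$\mathbb P(W>a)\le\sum_j\tilde u_je^{-b(a-x_j-\mu)}\le e^{-ba}.$$

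Since $\tilde H\ge0$, these bounds show that $\tilde H$ stochastically dominates $W$. Using the quantile coupling, the jammer can draw $(J,H')$ given $\tilde H$ so that the pair has the stated product law and $W\le\tilde H$ almost surely. It plays $j_{t+1}=J$ and sets $H_{t+1}=H'$. Then

$$X_{t+1}+H_{t+1}=X_t+W-\mu\le C_t-\mu\le C_{t+1}.$$

The new observation depends on the private variables only through $J$, and $H'$ is independent of $J$ within the pool. So $H_{t+1}$ still has law $\mathcal H$ after conditioning on $y_{t+1}$. This is the invariance idea of [9].

Finally, a scout dismissed at the end of round $t+1$ draws a fresh reserve from $\mathcal H$. By (13), it satisfies $X_{t+1}+L\le C_t-\mu\le C_{t+1}$. Thus (14) holds at time $t+1$.

**Step 5: conclusion.** By (13) and (14), $X_N\le C_N$ in either role. If $l=\lfloor t'/k\rfloor$, then $N-t'\ge k(m-l)-k$. Hence

$$C_N\le L+(k+1)(\bar x+\mu)+\eta N+k\max_{0\le l\le m}\Big\{\sum_{a=1}^l(\phi(r_a)-\gamma)-\mu(m-l)\Big\}.$$

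The first three terms sum to at most $\epsilon N/2+O(1)$, which is at most $\epsilon N$ for large $m$. This proves (b). ∎
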